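# Dual Preconditioning with Random Step Sizes Converges on Deep Linear Networks from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for gradient descent on deep linear networks tie the step size to the initialization. Dual preconditioned gradient descent has been proposed as a remedy, but the descent condition behind its nonconvex theory fails on these networks for every preconditioner. We prove convergence without that condition. Consider deep matrix factorization with any depth, widths and target. Use a power preconditioner with body exponent $a\ge4$, linear tail and a sufficiently large saturation threshold, and draw the step sizes independently from a fixed exponential law. Then the iterates converge almost surely to a critical point from every initialization, and no parameter depends on the initialization. An $\varepsilon$-stationary point is reached in $O((1+\|x_0\|^4)\varepsilon^{-a})$ expected iterations, and strict saddles are avoided from almost every initialization. The results extend to deep linear regression when the preconditioner whitens the first layer. The proof shows that failures of descent dissipate the imbalance between the layers.

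## 1 Introduction

The curvature of a deep network grows polynomially with the size of its weights. A step size that suits one initialization can therefore make gradient descent (GD) diverge from another. Dual preconditioned gradient descent (DPGD) applies a nonlinear map to the gradient in order to compensate (Maddison et al., 2021).

The paper *Gradient Preconditioning for Non-Lipschitz Smooth Nonconvex Optimization* (Anonymous) analyzes DPGD under a generalized descent condition and studies that condition for univariate polynomials. It also reports that DPGD trains a six-layer linear network from an initialization where GD diverges. Its authors suggest that a suitable preconditioner could enlarge the set of usable initializations of deep networks, and leave this to future work. We consider the strongest form of the question for linear networks: can one preconditioner, with fixed parameters, work from *all* initializations?

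Later analyses of DPGD rest on anisotropic smoothness or related global conditions (Laude & Patrinos, 2025; Oikonomidis et al., 2025), as does the analysis of clipping by Zhang et al. (2020). No condition that forces descent at every point can hold here (Proposition 2.1). For deep linear networks, gradient flow converges from every initialization (Bah et al., 2022). The corresponding results for GD use a step size that depends on a bound on the initialization (Nguegnang et al., 2021; Josz, 2023).

A step size that ignores the initialization must cope with long oscillatory phases. Such oscillations can reduce the imbalance between layers. This is known for two-layer models (Wang et al., 2022) and for deep factorizations with structured initializations (Ghosh et al., 2025). Closest in spirit is Josz (2026), who uses squared conserved quantities as Lyapunov functions for normalized GD with vanishing steps, on examples such as $(xy-1)^2$. We use that idea too, but at arbitrary depth and width and with a step size law that does not decay.

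**Contributions.** We study power preconditioners with body exponent $a\ge4$ and linear tail, combined with random step sizes. We provide:

- Almost sure convergence from every initialization on deep matrix factorization, with a bound on the expected number of iterations and avoidance of strict saddles from almost every initialization (Theorem 3.1). Regression is covered by whitening the first layer inside the preconditioner (Corollary 3.2).
- An exact identity, valid at every depth, which shows that gradient steps dissipate a weighted imbalance up to two error terms (Proposition 4.1), and a global estimate that controls the harder of these terms (Proposition 4.2).
- An escalation argument that charges every failure of descent to this dissipation (Propositions 4.4 and 4.5).

## 2 Background

### 2.1 Dual Preconditioned Gradient Descent

A preconditioner is a differentiable, strictly convex function $k$ with minimum $k(0)=0$. DPGD with step size $\eta>0$ is the iteration $x_{i+1}=x_i-\eta\nabla k(\nabla f(x_i))$. Write $D_k(0,p)=\langle\nabla k(p),p\rangle-k(p)$. The generalized descent condition of Anonymous asks that, for some $c>0$,
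$$f(x_{i+1})-f(x_i)\le-c\,D_k(0,\nabla f(x_i)).\tag{1}$$
If $f$ is bounded below, it implies $\sum_iD_k(0,\nabla f(x_i))<\infty$.

### 2.2 Deep Linear Networks and Balancedness

Let $L\ge2$ and $x=(W_1,\dots,W_L)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$. Norms are Euclidean (Frobenius) unless stated otherwise. The objective is
$$f(x)=\tfrac12\|P-Y\|^2,\qquad P=W_L\cdots W_1.\tag{2}$$
Put $r=P-Y$, $A_j=W_L\cdots W_{j+1}$ and $B_j=W_j\cdots W_1$, with $A_L=I$ and $B_0=I$. The gradient $G=\nabla f(x)$ has blocks $G_j=A_j^\top rB_{j-1}^\top$, and we write $g=\|G\|$. Gradient flow conserves the imbalance matrices
$$D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top,\qquad1\le j<L$$
(Arora et al., 2018; Du et al., 2018). Points of large imbalance can have a moderate gradient and arbitrarily large curvature, which has the following consequence.

**Proposition 2.1.** *For every preconditioner $k$ and every $\eta>0$, there is a sequence of points along which $f(x)$ is bounded and $f(x-\eta\nabla k(\nabla f(x)))\to\infty$. In particular, (1) cannot hold for all initializations.*

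The proof is in Appendix A.2.

## 3 Convergence of DPGD on Deep Linear Networks

We use the member of the power family of Maddison et al. (2018) and Anonymous with body exponent $a$ and tail exponent $1$:
$$k(p)=\big(1+(\|p\|/\gamma)^a\big)^{1/a}-1,\qquad x_{i+1}=x_i-\theta_i\,\eta\,\nabla k(\nabla f(x_i)).\tag{3}$$
The multipliers $\theta_i$ are independent standard exponential variables conditioned to lie in $[0,\Theta]$, where $\Theta=\infty$ is allowed. Exponential multipliers were used for a different purpose by Zhang & Cutkosky (2024). We write $\eta=s\gamma$, so that step $i$ has length at most $\theta_is$.

**Theorem 3.1.** *Fix $L\ge2$, the dimensions $d_0,\dots,d_L$, a target $Y$, an exponent $a\ge4$ and $s>0$. There are finite $\gamma_0$ and $\Theta_0$, depending only on these data, such that the following holds for (3) applied to (2) whenever $\gamma\ge\gamma_0$, $\eta=s\gamma$ and $\Theta_0\le\Theta\le\infty$.*

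1. *For every $x_0$, almost surely, $x_i$ converges to a critical point of $f$ and $\sum_iD_k(0,\nabla f(x_i))<\infty$.*
2. *There is a constant $C$, independent of $x_0$ and $\varepsilon$, such that for every $x_0$ and $0<\varepsilon\le1$,*
$$\mathbb E\,\min\{i:\|\nabla f(x_i)\|\le\varepsilon\}\le C\,(1+\|x_0\|^4)\,\varepsilon^{-a}.$$
3. *For Lebesgue almost every $x_0$, almost surely, the Hessian of $f$ at the limit is positive semidefinite.*

The proof is in Appendices A.7 and A.8.

**Corollary 3.2.** *Theorem 3.1 holds for $f(x)=\frac12\|W_L\cdots W_1X-y\|^2$, for any data matrices $X\ne0$ and $y$, if the norm in (3) is replaced by*
$$\|p\|_X^2=\|p_1\Sigma^{-1/2}\|^2+\sum_{j\ge2}\|p_j\|^2 .$$
*Here $\Sigma$ is $XX^\top$ plus the orthogonal projector onto $\ker X^\top$. The constants depend on $X$ and $y$.*

The proof is in Appendix A.9.

*Remark 3.3.* Part 1 recovers the summability that (1) would give, although (1) fails. By Fubini's theorem, almost every draw of $(\theta_i)$ with $\Theta$ finite is a single bounded, non-decaying schedule that gives convergence from almost every point of the whole space.

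*Remark 3.4.* Suppose that $d_L\le d_0$ and that $Y$ has $d_L$ distinct positive singular values. At a critical point with positive semidefinite Hessian, $P$ is then a best approximation of $Y$ among matrices of rank at most $\operatorname{rank}P$ (Achour et al., 2022, Theorem 1). Part 3 therefore gives the type of limit that Nguegnang et al. (2021) obtain on bounded sets of initializations. We do not claim that the limit is a global minimum.

## 4 Pairing the Preconditioner with the Network

We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. Unless stated otherwise, constants depend only on $L$, the dimensions, $Y$, $a$ and $s$. They do not depend on $x$, on $\gamma\ge1$ or on $\Theta\ge10$.

One step of (3) is $x^+=x(\theta)$, where $x(t)=x-thG$, $h=\ell/g$, and
$$\ell=s\,(g/\gamma)^{a-1}\big(1+(g/\gamma)^a\big)^{1/a-1}\asymp\min\{1,(g/\gamma)^{a-1}\}.\tag{4}$$
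At critical points $h=0$. We write $h(g)$ when the argument matters. A superscript $+$ means evaluation at $x^+$. In one-step statements, $\mathbb E$ is the expectation over $\theta$.

### 4.1 Dissipation of the Imbalance

For $0\le j\le L$, let $H_j=A_j^\top rB_j^\top$, with symmetric part $S_j$ and skew part $K_j$. For $1\le j<L$, let
$$E_j=G_{j+1}W_j-W_{j+1}G_j,\qquad\mu_j=G_{j+1}^\top G_{j+1}-G_jG_j^\top,\qquad w_j=j(L-j).$$
Define
$$Q=\sum_{j=1}^{L-1}w_j\|D_j\|^2,\qquad\Delta^2=\sum_{j=0}^L\|K_j\|^2+\sum_{j=1}^{L-1}\|E_j\|^2,\qquad\mathcal D=h^2\Delta^2 .$$

**Proposition 4.1.** *For all $x$ and $t$ we have $D_j(x-tG)=D_j+t^2\mu_j$, and*
$$\sum_{j=1}^{L-1}w_j\langle D_j,\mu_j\rangle=2(L-1)\big(\|K_0\|^2+\|K_L\|^2\big)-\sum_{j=1}^{L-1}\big(4\|K_j\|^2+w_j\|E_j\|^2\big).$$
*Consequently,*
$$\mathbb EQ^+\le Q-2\mathcal D+Ch^2\|P\|^2+Ch^4\sum_j\|\mu_j\|^2.\tag{5}$$

The proof is in Appendix A.3. It adapts the trace computation behind the matrix case of Fuglede's theorem. The unweighted version of $Q$ is the squared moment map studied by Lindsey & Menon (2025).

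### 4.2 The Objective along One Step

We control the last term of (5) by looking along the whole step. Let $\bar g$, $\bar\Delta$ and $\bar P$ be the maxima of $g$, $\Delta$ and $1+\|P\|$ over $\{x(t):0\le t\le1\}$. Let $\operatorname{osc}f$ be the maximum minus the minimum of $f$ on this segment. Set
$$b=2-\frac1L,\qquad\kappa=\frac1{4L^3},\qquad\beta=\frac\kappa2 .$$

**Proposition 4.2.** *At every point $x$,*
$$\operatorname{osc}f\lesssim\bar\Delta^{1-\kappa}+(1+\|P\|)^b,\tag{6}$$
$$h\|\mu_j\|\lesssim\bar\Delta^{1-\kappa}+\bar P^{9/8}.\tag{7}$$

The proof is in Appendix A.4. The norms of the individual layers do not appear in these bounds, and the exponent of $\bar\Delta$ is smaller than one. Both facts are essential below.

### 4.3 Failures of Descent Escalate

The next definition uses small constants $\nu,c_0$ and large constants $C_1,M$. They are fixed in the appendix, with $M$ chosen last.

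**Definition 4.3.** A point $x$ with $g>0$ is

1. **rough** if $\|\nabla f(x(t))-G\|>\nu g$ for some $t\in[0,1]$;
2. **unstable** if $\bar g\ge Mg$;
3. **steep** if $g\ge c_0\gamma$ and $g\ge C_1(1+\|P\|)^b$.

A point that is not rough is **smooth**. We set
$$\omega_R=\bar g^\beta\,\mathbf 1_{\rm rough},\qquad\omega_U=\bar g^\beta\,\mathbf 1_{\rm unstable},\qquad\omega_S=g^\beta\,\mathbf 1_{\rm steep},\qquad\chi=\frac{\ell g}{(1+g)^{3/2}} .$$

**Proposition 4.4.** *Let $F(u)=1-(1+u)^{-1/8}$. There are constants $C_2,C_3$ such that $V=Q+C_2F(f)$ satisfies, at every point,*
$$\mathbb EV^+\le V-2\mathcal D+\tfrac12\mathbb E\mathcal D^+-\chi+C_3\,\omega_R.\tag{8}$$

**Proposition 4.5.** *There are $M$, $\Theta_0$ and $C_M$ such that, for $\Theta\ge\Theta_0$ and all sufficiently large $\gamma$,*
$$\omega_S\le o(1)\,(\omega_U+\mathbb E\mathcal D^+),\tag{9}$$
$$\omega_U\le\tfrac14\mathbb E\omega_U^++C_M\mathbb E\omega_S^++o(1)\,\mathbb E\mathcal D^+,\tag{10}$$
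$$\omega_R\le C_M\mathbb E\omega_U^++C_M\mathbb E\omega_S^++o(1)\,\mathbb E\mathcal D^+.\tag{11}$$
*Here $o(1)\to0$ as $\gamma\to\infty$, uniformly in $x$ and $\Theta$.*

The proofs are in Appendices A.5 and A.6.

These results explain the choice (3). At a rough point, the random multiplier has a fixed chance of increasing the gradient substantially. The step length is superlinear in the gradient, so the increase then reinforces itself until the preconditioner saturates. In the saturated regime the dissipation exceeds the cost of all the preceding failures.

## 5 Conclusion

A fixed power preconditioner with random step sizes converges on a deep linear network from every initialization, although no preconditioner makes the loss decrease everywhere. The imbalance between layers supplies the missing Lyapunov function. Our proof uses both the randomization and the assumption $a\ge4$. It does not cover deterministic constant steps, the relativistic exponent $a=2$, or the unwhitened norm for general inputs. We have not tracked how the constants depend on depth and width.

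## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

E. M. Achour, F. Malgouyres, and S. Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. arXiv:2107.13289, version of March 2022.

Anonymous. Gradient preconditioning for non-Lipschitz smooth nonconvex optimization. Manuscript under double-blind review.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11(1), 2022.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

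A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 2023.

C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

E. Laude and P. Patrinos. Anisotropic proximal gradient. *Mathematical Programming*, 2025.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

K. Lindsey and G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.

C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM Journal on Optimization*, 31(1), 2021.

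A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

G. M. Nguegnang, H. Rauhut, and U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040, 2021.

K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

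## A Appendix

### A.1 Preliminaries

**Multipliers.** For $\Theta\ge10$ we have $\mathbb E\theta\ge\frac34$, $\mathbb E\theta^2\ge1$ and $\mathbb E\theta^n\le n!$. The density of $\theta$ is at least $e^{-t}$ on $[0,\Theta]$.

**Polynomials.** Let $q$ be a vector-valued polynomial of degree at most $n$, and let $T>0$. The inequalities of Markov, Chebyshev and Remez give the following, with constants depending only on $n$.

- (P1) $\max_{[0,T]}\|q'\|\lesssim T^{-1}\max_{[0,T]}\|q\|$.
- (P2) $\|q(t)\|\lesssim(1+t)^n\max_{[0,1]}\|q\|$ for $t\ge0$.
- (P3) $\|q(t)\|\ge c_0\max_{[0,T]}\|q\|$ for all $t\in[0,T]$ outside a set of measure at most $T/4$.

We fix $c_0\in(0,1)$ to be the constant in (P3) for $n=4L$.

Along $x(t)$, both $g$ and $\Delta$ are norms of polynomials of degree at most $2L$. By (P3), with probability at least $1/(2e)$ we have $c_0\bar g\le g^+\le\bar g$ and $\Delta^+\ge c_0\bar\Delta$. Hence, by (4),
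$$\mathbb E\mathcal D^+\gtrsim h(\bar g)^2\bar\Delta^2.\tag{12}$$

**Identities.** We have $H_0=P^\top r$ and $H_L=rP^\top$. The definitions and $A_jB_j=P$ give, whenever the indices make sense,
$$H_j=G_jW_j^\top=W_{j+1}^\top G_{j+1},\tag{13}$$
$$H_jG_j=G_jH_{j-1},\quad W_j^\top H_j=H_{j-1}W_j^\top,\quad H_jA_j^\top=A_j^\top H_L,\quad H_0B_j^\top=B_j^\top H_j.\tag{14}$$
The matrices $H_j=(A_j^\top r)B_j^\top$ and $H_0=B_j^\top(A_j^\top r)$ have the same nonzero eigenvalues, with multiplicity.

Finally, $G_L\cdots G_1=r(P^\top r)^{L-1}$. For large $\|P\|$ this matrix has norm $\gtrsim\|P\|^{2L-1}$. Therefore
$$(1+\|P\|)^{3/2}\le(1+\|P\|)^b\lesssim1+g.\tag{15}$$

### A.2 Proof of Proposition 2.1

Let $e_1$ denote the first coordinate vector in each space. Take
$$W_j=Re_1e_1^\top\quad(j\ge2),\qquad W_1=R^{1-L}e_1\big(e_1^\top Y+R^{1-L}e_1^\top\big),$$
and let $R\to\infty$. Then $P$ is bounded, $G_1=e_1e_1^\top$, and $G_j=O(1/R)$ for $j\ge2$. So $G\to G^*=(e_1e_1^\top,0,\dots,0)$.

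The gradient of a differentiable convex function is continuous. After one step, the $(1,1)$ entry of the product, divided by $R^{L-1}$, therefore tends to $-\eta\langle\nabla k(G^*),G^*\rangle$. This is nonzero by strict convexity. □

### A.3 Proof of Proposition 4.1

The terms of $D_j(x-tG)$ that are linear in $t$ cancel by (13). Also $\langle G_{j+1}W_j,W_{j+1}G_j\rangle=\|H_j\|^2$ by (13). Expanding the traces gives
$$\begin{aligned}\langle D_j,\mu_j\rangle&=\|G_{j+1}W_{j+1}^\top\|^2+\|W_j^\top G_j\|^2-\|G_{j+1}W_j\|^2-\|W_{j+1}G_j\|^2\\&=\|H_{j+1}\|^2+\|H_{j-1}\|^2-2\|H_j\|^2-\|E_j\|^2 .\end{aligned}$$
We have $\|H_j\|^2=\operatorname{tr}H_j^2+2\|K_j\|^2$, and $\operatorname{tr}H_j^2$ does not depend on $j$. The weights $j(L-j)$ vanish at $0$ and $L$ and have second difference $-2$. Summation by parts gives the identity.

The matrices $K_0$ and $K_L$ are the skew parts of $-P^\top Y$ and $-YP^\top$. So the right side of the identity is at most $-\Delta^2+C\|P\|^2$. To obtain (5), take expectations in
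$$Q^+=Q+2\theta^2h^2\sum_jw_j\langle D_j,\mu_j\rangle+\theta^4h^4\sum_jw_j\|\mu_j\|^2.\qquad\square$$

### A.4 Proof of Proposition 4.2

Call $\lambda$ *admissible* at $x$ if $\lambda\ge20\Delta+\|Y\|^2+1$. Put $Z_j=\lambda I+S_j$ and $R_j=(\lambda I+H_j)^{-1}$.

**Lemma A.1.** *If $\lambda$ is admissible, then $Z_j\succeq\frac\lambda2I$ and $R_j$ exists for all $j$. Moreover $\|Z_{j+1}^{-1}W_{j+1}G_j\|\lesssim1$ for $1\le j<L$.*

*Proof.* For a complex unit vector $v$,
$$\operatorname{Re}v^*H_0v\ge\|Pv\|^2-\|Pv\|\|Y\|\ge-\|Y\|^2/4 .$$
So every eigenvalue of every $H_j$ has real part at least $-\|Y\|^2/4$. In a Schur form of $H_j$, the strictly upper triangular part equals that of $2K_j$, and so has norm at most $2\Delta$. Hence $S_j\succeq-(\|Y\|^2/4+2\Delta)I$ and $Z_j\succeq\frac\lambda2I$.

It follows that $K_jZ_j^{-1}$ and $Z_j^{-1}K_j$ have operator norm at most $1/10$. Thus $R_j$ exists, and
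$$R_j^2=Z_j^{-1}\Omega_jZ_j^{-1},\qquad\Omega_j=(I+K_jZ_j^{-1})^{-1}(I+Z_j^{-1}K_j)^{-1},\qquad\|\Omega_j-I\|_{\rm op}\le\tfrac14 .$$
By (13) and (14),
$$\langle R_{j+1}^2G_{j+1}W_j,\,W_{j+1}G_j\rangle=\langle W_{j+1}^\top R_{j+1}^2G_{j+1},\,G_jW_j^\top\rangle=\langle R_j^2H_j,H_j\rangle\lesssim\|Z_j^{-1}H_j\|^2\lesssim1 .$$
Put $U=Z_{j+1}^{-1}W_{j+1}G_j$. The left side equals $\langle\Omega_{j+1}(U+Z_{j+1}^{-1}E_j),U\rangle$, which is at least $\frac34\|U\|^2-\|U\|$. So $\|U\|\lesssim1$. □

The next lemma says that a singular value $\sigma$ of $P$ with $\sigma^2$ comparable to $\lambda$, or larger, moves almost as it would in a balanced network.

**Lemma A.2.** *There is a constant $C_0$ with the following property. Let $\lambda$ be admissible, and let $\sigma$ be a singular value of $P$ with unit singular vectors $u,v$ and $\sigma^2\ge C_0(1+\|P\|)$. If $\dot P$ is the derivative of $P$ in a direction $\dot x$, then*
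$$|u^\top\dot Pv|\lesssim(1+\lambda/\sigma^2)^{L^2/4}\,\sigma^{1-1/L}\,\|\dot x\|+\|\dot P\|/\sigma .$$

*Proof.* The matrix $PP^\top$ has at most $d_L$ eigenvalues. So some circle with center $\sigma^2$ and radius in $[\sigma^2/4,\sigma^2/2]$ stays at distance $\gtrsim\sigma^2$ from all of them. Since $H_L=PP^\top-YP^\top$, for large $C_0$ we have $\|(z-H_L)^{-1}\|\lesssim\sigma^{-2}$ on this circle. Define the real matrices
$$\Pi=\frac1{2\pi\mathrm i}\oint(z-H_L)^{-1}dz,\qquad\Pi^\sharp=\frac1{2\pi\mathrm i}\oint z^{-1}(z-H_L)^{-1}dz .$$
They commute with $H_L$ and satisfy $\Pi^2=\Pi=H_L\Pi^\sharp$ and $\Pi\Pi^\sharp=\Pi^\sharp$. The integrals give $\|\Pi\|\lesssim1$, $\|H_L\Pi\|\lesssim\sigma^2$ and $\|\Pi^\sharp\|\lesssim\sigma^{-2}$.

We have $(\sigma^2-H_L)u=\sigma Yv$. Hence
$$u-\Pi u=\frac1{2\pi\mathrm i}\oint\frac{(z-H_L)^{-1}\sigma Yv}{z-\sigma^2}\,dz,\qquad\|u-\Pi u\|\lesssim\frac1\sigma .$$
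For large $C_0$ this gives $\Pi\ne0$. Then $rB_j^\top A_j^\top\Pi=H_L\Pi\ne0$, so the numbers $\alpha_j=\|A_j^\top\Pi\|$ are positive. At the two ends, $\alpha_L\lesssim1$ and $\alpha_0^2\lesssim\|\Pi^\top H_L\Pi\|+\|P\|\lesssim\sigma^2$.

For $1\le j<L$, the identity $A_{j+1}W_{j+1}G_jA_{j-1}^\top=A_jA_j^\top H_L$ gives
$$\Pi^\top A_jA_j^\top\Pi=(Z_{j+1}A_{j+1}^\top\Pi)^\top\,(Z_{j+1}^{-1}W_{j+1}G_j)\,(A_{j-1}^\top\Pi)\,\Pi^\sharp .$$
By (14), $Z_{j+1}A_{j+1}^\top\Pi=(\lambda I-K_{j+1})A_{j+1}^\top\Pi+A_{j+1}^\top\Pi H_L\Pi$, which has norm $\lesssim(\lambda+\sigma^2)\alpha_{j+1}$. Lemma A.1 now yields
$$\alpha_j^2\le m\,\alpha_{j+1}\alpha_{j-1},\qquad m=C(1+\lambda/\sigma^2)\ge1 .$$
So $\log\alpha_j-\frac12j(L-j)\log m$ is convex in $j$, and $\alpha_j\lesssim m^{L^2/8}\sigma^{1-j/L}$.

The transposed network $(W_L^\top,\dots,W_1^\top)$ with target $Y^\top$ has the same $\Delta$. The same argument gives a matrix $\Pi'$ with $\|v-\Pi'v\|\lesssim1/\sigma$ and $\|B_j\Pi'\|\lesssim m^{L^2/8}\sigma^{j/L}$. The lemma follows from
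$$u^\top\dot Pv=\sum_j(A_j^\top\Pi u)^\top\dot W_j\,(B_{j-1}\Pi'v)+O(\|\dot P\|/\sigma).\qquad\square$$

**Singular values along the step.** Let $\lambda=C(\bar\Delta+\bar P^{9/8})$. Choose $C$ so large that $\lambda$ is admissible on the whole segment and $\lambda^{1-\kappa}\ge C_0\bar P$. This is possible because $\kappa\le1/32$. On the segment, $\|\dot x\|=\ell\le s$, and $\|\dot P\|\lesssim\bar P\lesssim\lambda^{8/9}$ by (P1).

By Rellich's theorem, $P^\top P$ has eigenvalues $\sigma_n(t)^2$ and orthonormal eigenvectors that are analytic in $t$. Where $\sigma_n>0$ we have $\dot\sigma_n=u_n^\top\dot Pv_n$. Wherever $\sigma_n^2\ge\lambda^{1-\kappa}$, Lemma A.2 gives
$$\frac{|\dot\sigma_n|}{\sigma_n}\lesssim\lambda^{\kappa L^2/4-(1-\kappa)/(2L)}+\lambda^{\kappa-1/9}\lesssim\lambda^{-\kappa}.\tag{16}$$

**Proof of (6).** Where $\lambda^{1-\kappa}\le\sigma_n^2\le\lambda$, the derivative of $\sigma_n^2$ is $O(\lambda^{1-\kappa})$ by (16). Where $\sigma_n^2\ge\lambda$, it is $O(\bar P^b)$ by Lemma A.2. So each $\sigma_n^2$ has oscillation $\lesssim\lambda^{1-\kappa}+\bar P^b$. Since $f=\frac12\sum_n\sigma_n^2-\langle P,Y\rangle+\frac12\|Y\|^2$, we get
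$$\operatorname{osc}f\lesssim\bar\Delta^{1-\kappa}+\bar P^b .$$
Also $\bar P^b\lesssim(1+\|P\|)^b+(\operatorname{osc}f)^{b/2}$. As $b<2$, Young's inequality absorbs the last term and gives (6).

**Proof of (7).** Consider the polynomial $\psi(t)=\det(\lambda I+P(t)^\top P(t))$. Replacing $\sigma_n^2$ by $\max\{\sigma_n^2,\lambda^{1-\kappa}\}$ changes $\log(\lambda+\sigma_n^2)$ by at most $\lambda^{-\kappa}$. By (16), $\log\psi$ therefore has oscillation $\lesssim\lambda^{-\kappa}$ on $[0,1]$. Applying (P1) to $\psi-\psi(0)$ gives, at $t=0$,
$$2\,\big|\langle P(\lambda I+P^\top P)^{-1},\dot P\rangle\big|=|\psi'(0)|/\psi(0)\lesssim\lambda^{-\kappa}.$$

From now on all quantities are evaluated at $t=0$. Using (14), define
$$\Gamma=\sum_{j=1}^L\langle G_j,R_jG_j\rangle=\sum_{j=1}^L\langle G_j,G_jR_{j-1}\rangle .$$
Since $\dot W_j=-hG_j$ and $A_j^\top rR_0B_{j-1}^\top=G_jR_{j-1}$, we have $h\Gamma=-\langle rR_0,\dot P\rangle$. The matrix
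$$rR_0-P(\lambda I+P^\top P)^{-1}=\big(P(\lambda I+P^\top P)^{-1}P^\top-I\big)YR_0$$
has norm $\lesssim1/\lambda$. Hence
$$h\Gamma\lesssim\lambda^{-\kappa}+\bar P/\lambda\lesssim\lambda^{-\kappa}.\tag{17}$$

It remains to show that $\|\mu_j\|\lesssim\lambda\Gamma$. The matrix $Z_j^{1/2}R_jZ_j^{1/2}$ is within $1/9$ of $I$ in operator norm. So, for every $j$,
$$\|Z_j^{-1/2}G_j\|^2+\|G_jZ_{j-1}^{-1/2}\|^2\lesssim\Gamma .$$
Fix $j$ and put $N=G_{j+1}^\top G_{j+1}$ and $N'=G_jG_j^\top$. The matrices $NR_j=G_{j+1}^\top R_{j+1}G_{j+1}$ and $R_jN'=G_jR_{j-1}G_j^\top$ then have norm $\lesssim\Gamma$.

Let $(e_n)$ be an orthonormal eigenbasis of $Z_j$, with eigenvalues $z_n\ge\lambda/2$. From $e_n=R_j(Z_j+K_j)e_n=R_j^\top(Z_j-K_j)e_n$ we get $\|Ne_n\|+\|N'e_n\|\lesssim\Gamma z_n$. In particular, $\|G_{j+1}e_n\|^2+\|G_j^\top e_n\|^2\lesssim\Gamma z_n$.

By (13) and (14),
$$H_jN-N'H_j=G_jE_j^\top G_{j+1},\qquad H_jN'-N'H_j^\top=2G_jK_{j-1}G_j^\top .$$
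Subtracting, and using $\mu_j=N-N'$ and $Z_j=\lambda I+H_j-K_j$, gives
$$Z_j\mu_j=(\lambda I-K_j)\mu_j+G_jE_j^\top G_{j+1}+2N'K_j-2G_jK_{j-1}G_j^\top .$$
Take the $(m,n)$ entry in the eigenbasis, with $z_m\ge z_n$. The left side is $z_m\,e_m^\top\mu_je_n$, and each term on the right is $O(\lambda\Gamma z_m)$. Since $\mu_j$ is symmetric, all its entries are $O(\lambda\Gamma)$. With (17), this gives $h\|\mu_j\|\lesssim\lambda^{1-\kappa}$, and (7) follows. □

### A.5 Proof of Proposition 4.4

Since $a\ge4$ and $\gamma\ge1$, (4) gives $\ell\lesssim\min\{1,g^3\}$ and $h\lesssim g^2/(1+g)^3$. Thus
$$h^2(1+g)^{3/2}\lesssim\chi\lesssim\min\{1,g\}.\tag{18}$$
In particular $h^2\|P\|^2\lesssim\chi$, by (15).

**Smooth points.** By (P2),
$$f(x(t))-f(x)\le-\ell g\,\big(t-C\nu(1+t)^{2L}\big)\qquad(t\ge0).$$
Fix $\nu\le1/2$ so small that
$$f(x(1))\le f-\tfrac34\ell g,\qquad\mathbb Ef^+\le f-\tfrac12\ell g.\tag{19}$$
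Since $\bar g\asymp g$, (15) gives $\bar P^{9/4}\lesssim(1+g)^{3/2}$, and (12) gives $h^2\bar\Delta^2\lesssim\mathbb E\mathcal D^+$. By (7), Young's inequality and (18), the last term of (5) is at most
$$Ch^2\big(\bar\Delta^{2-2\kappa}+\bar P^{9/4}\big)\le\tfrac12\mathbb E\mathcal D^++C'\chi .$$
Hence $\mathbb EQ^+\le Q-2\mathcal D+\frac12\mathbb E\mathcal D^++C\chi$.

The function $F$ is increasing and concave, and $F'(f)\gtrsim\bar P^{-9/4}\gtrsim(1+g)^{-3/2}$. By (19), $\mathbb EF(f^+)\le F(f)-c\chi$. Choosing $C_2$ large proves (8) at smooth points.

**Rough points.** By (P2),
$$\mathbb E|f^+-f|\lesssim\ell\bar g\lesssim\bar g.\tag{20}$$
The function $F$ is bounded and Lipschitz, so $\mathbb EF(f^+)-F(f)\lesssim\min\{1,\bar g\}$. The quantities $\chi$, $h^2\|P\|^2$ and $h^4\|\mu_j\|^2\lesssim\ell^4$ are also $\lesssim\min\{1,\bar g\}$. Since $\min\{1,\bar g\}\le\omega_R$, (8) follows from (5). □

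### A.6 Proof of Proposition 4.5

In this proof, implicit constants are independent of $M$ unless they carry a subscript $M$.

**Steep points.** At a steep point $\ell\gtrsim1$. The derivative of $f(x(t))$ at $0$ is $-\ell g$. By (P1) and (6),
$$g\lesssim\operatorname{osc}f\lesssim\bar\Delta^{1-\kappa}+g/C_1 .$$
Fix $C_1$ large enough to absorb the last term. Then $\bar\Delta\gtrsim g^{1+\kappa}$.

If $\bar g\ge g^{1+\kappa/2}$, then $x$ is unstable for large $\gamma$, and $\omega_U\ge g^{\beta\kappa/2}\omega_S$. Otherwise, (12) gives
$$\mathbb E\mathcal D^+\gtrsim\bar\Delta^2/\bar g^2\gtrsim g^\kappa=g^\beta\omega_S .$$
Since $g\ge c_0\gamma$, this proves (9).

**Unstable and rough points.** Let $\bar g_T$ and $\bar P_T$ be the maxima of $g$ and $1+\|P\|$ over $\{x(t):0\le t\le T\}$. If $x$ is rough and $T\ge1$, then (P1) gives
$$\nu g\le\max_{[0,T]}\Big\|\frac{d}{dt}\nabla f(x(t))\Big\|\lesssim\bar g_T/T .$$
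So there is a constant $C_4\ge1$ such that $\bar g_T\ge Mg$ for $T=C_4M$. Set $\Theta_0=\max\{10,C_4M\}$.

We treat (10) and (11) together. Take $T=1$ if $x$ is unstable, for (10), and $T=C_4M$ if $x$ is rough, for (11). In both cases $\bar g_T\ge Mg>0$.

Let $\varphi(t)=\|\nabla f(x(t))\|^2$. For $M\ge2$ we have $\max_{[0,T]}|\varphi'|\ge3\bar g_T^2/(4T)$. By (P3), there is an event $\mathcal E$ of probability at least $Te^{-T}/2$ on which
$$\theta\le T,\qquad c_0\bar g_T\le g^+\le\bar g_T,\qquad|\varphi'(\theta)|\gtrsim\bar g_T^2/T .$$

*Case 1: $\bar g_T\le\gamma$.* On $\mathcal E$, (4) gives $\ell^+/\ell\gtrsim M^3$. Symmetry of the Hessian gives $|\varphi'(\theta)|\le2\ell\,\|\nabla^2f(x^+)G^+\|$. Apply (P1) to the gradient along the step that starts at $x^+$:
$$\bar g^+\gtrsim\frac{\ell^+}{g^+}\|\nabla^2f(x^+)G^+\|\gtrsim\frac{\ell^+}{\ell}\cdot\frac{\bar g_T}{T}\gtrsim M^2\bar g_T .$$
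For large $M$ we obtain $\bar g^+\ge M\bar g_T$. Thus, on $\mathcal E$, the point $x^+$ is unstable and $\omega_U^+\ge M^\beta\bar g^\beta$. Hence
$$\bar g^\beta\le\frac{2e^T}{TM^\beta}\,\mathbb E\omega_U^+ .$$
For $T=1$ the coefficient is at most $1/4$ once $M^\beta\ge8e$.

*Case 2: $\bar g_T>\gamma$ and $c_0\bar g_T\ge C_1\bar P_T^b$.* On $\mathcal E$ the point $x^+$ is steep. So $\bar g^\beta\lesssim_M\mathbb E\omega_S^+$.

*Case 3: $\bar g_T>\gamma$ and $c_0\bar g_T<C_1\bar P_T^b$.* By (15),
$$(1+\|P\|)^b\lesssim1+g\le(\gamma^{-1}+M^{-1})\,\bar g_T\lesssim(\gamma^{-1}+M^{-1})\,\bar P_T^b .$$
For large $M$ and $\gamma\ge M$, this gives $1+\|P\|+\|Y\|\le\bar P_T/10$. This is the last requirement on $M$, which we now fix.

The oscillation of $f(x(t))$ on $[0,T]$ is then $\gtrsim\bar P_T^2$, so $\operatorname{osc}f\gtrsim_M\bar P_T^2$ by (P2). Since $\bar P_T^b\gtrsim\gamma$ and $b<2$, the last term of (6) can be absorbed for large $\gamma$. Therefore
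$$\bar\Delta\gtrsim_M\bar P_T^2\gtrsim\bar g_T^{2/b}\ge\bar g_T^{1+\kappa}.$$
By (P2) we have $\bar g\le\bar g_T\lesssim_M\bar g$, so $h(\bar g)\gtrsim_M1/\bar g_T$. Now (12) gives
$$\mathbb E\mathcal D^+\gtrsim_M\bar g_T^{2\kappa}\ge\gamma^\kappa\bar g^\beta .$$

The three cases prove (10) and (11). □

### A.7 Proof of Theorem 3.1, Parts 1 and 2

**Summability.** For a nonnegative function $u$, write $[u]_n=\sum_{i<n}\mathbb Eu(x_i)$. Let $V_0=V(x_0)\lesssim1+\|x_0\|^4$. Put $\Lambda=2C_3C_M$ and $J=\mathcal D+\Lambda\omega_U$.

All functions involved are bounded by polynomials in $\|x\|$, and $\|x_n\|\le\|x_0\|+s\sum_{i<n}\theta_i$. So all expectations are finite, and $[J]_n$ grows at most polynomially in $n$.

Summing (9) gives $[\omega_S]_n\le o(1)[J]_{n+1}$. Summing (10), (11) and (8), and using $V\ge0$, then gives
$$\begin{aligned}[\omega_U]_n&\le\tfrac14[\omega_U]_{n+1}+o(1)[J]_{n+2},\\ [\omega_R]_n&\le C_M[\omega_U]_{n+1}+o(1)[J]_{n+2},\\ 2[\mathcal D]_n+[\chi]_n&\le V_0+\tfrac12[\mathcal D]_{n+1}+C_3[\omega_R]_n .\end{aligned}$$
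Together these imply $[J]_n\le V_0+(\frac12+o(1))[J]_{n+2}$. Choose $\gamma_0$ so that Proposition 4.5 applies and this coefficient is at most $3/4$. Iterating,
$$[J]_n\le4V_0+(3/4)^m[J]_{n+2m}.$$
The last term tends to zero as $m\to\infty$. Hence $[J]_\infty\le4V_0$, and
$$\mathbb E\sum_{i\ge0}(\mathcal D+\omega_R+\chi)(x_i)\lesssim V_0.\tag{21}$$

**Boundedness.** We use the theorem of Robbins & Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[U_{i+1}\mid\mathcal F_i]\le U_i-b_i+c_i$ and $\sum c_i<\infty$ almost surely, then almost surely $U_i$ converges and $\sum b_i<\infty$.

By (8) and (21), this applies to $V$. So $Q(x_i)$ is almost surely bounded.

By (19) and (20),
$$\mathbb Ef^+\le f-\tfrac12\ell g+C\bar g\,\mathbf 1_{\rm rough}.$$
The last term equals $C\omega_R^{1/\beta}$, which is almost surely summable along the trajectory. So $f(x_i)$ converges and $\sum_i\ell_ig_i<\infty$. In particular $g_i\to0$. Since $D_k(0,G)\le\ell g/\eta$, the series in part 1 converges.

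Suppose that $\|x_i\|\to\infty$ along a subsequence. As $Q(x_i)$ and $P(x_i)$ are bounded, $x_i/\|x_i\|$ has a limit point of norm one with $P=0$ and all $D_j=0$. But when all $D_j$ vanish, $P^\top P=(W_1^\top W_1)^L$ and all layers have the same norm. That limit point would be zero, a contradiction.

**Convergence.** By (18) and (21), $\mathbb E\sum_i\theta_i^2h_i^2<\infty$. So $\theta_ih_i\to0$ almost surely. The gradient is Lipschitz on a ball containing the trajectory. Hence, for all large $i$,
$$f(x_i)-f(x_{i+1})\ge\tfrac12\,g_i\,\|x_{i+1}-x_i\|,$$
and $f(x_{i+1})=f(x_i)$ implies $x_{i+1}=x_i$. For an analytic $f$, a bounded sequence with these two properties converges (Absil et al., 2005, Theorem 3.2). The limit is critical because $g_i\to0$. This proves part 1.

**Hitting time.** We have $\langle x,G\rangle=L\langle P,r\rangle\ge L(f-\|Y\|^2/2)$. At smooth points, (19) and $f\ge0$ give $hf\ge\frac34\ell^2$. At rough points, $\ell^2\lesssim\omega_R$. Using $L\ge2$, $\mathbb E\theta\ge\frac34$ and $\mathbb E\theta^2\le2$, we obtain at every point
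$$\mathbb E\|x^+\|^2\le\|x\|^2-\tfrac14\ell^2+C(h+\omega_R).$$
Let $\tau=\min\{i:g_i\le\varepsilon\}$. For $i<\tau$ we have $h_i\lesssim\chi_i/\varepsilon^2$. Summing up to $\tau\wedge n$, using (21) and letting $n\to\infty$ gives
$$\mathbb E\sum_{i<\tau}\ell_i^2\lesssim\|x_0\|^2+V_0/\varepsilon^2 .$$
Now allow constants to depend on $\gamma$. If $g_i>1$, then $\ell_i\gtrsim1$. If $\varepsilon<g_i\le1$, then $\chi_i\gtrsim\varepsilon^a$. Hence $\mathbb E\tau\lesssim\|x_0\|^2+V_0\,\varepsilon^{-a}$, which proves part 2. □

### A.8 Proof of Theorem 3.1, Part 3

We follow the usual scheme of a local null set and its preimages (Lee et al., 2017; Muşat & Boumal, 2026). The Jacobian of our update is the identity at critical points, so we prove the local statement by a direct cone argument.

Fix the sequence $(\theta_i)$. Let $z$ be a critical point at which $\mathbf H=\nabla^2f(z)$ has a negative eigenvalue, and let $-\rho$ be the largest negative eigenvalue. Write $v=v_-+v_+$ for the components of a vector in the negative spectral subspace of $\mathbf H$ and in its orthogonal complement. Constants may now depend on $z$ and $\gamma$.

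Take $\epsilon>0$ small. Then take an open ball $\mathcal U$ around $z$ and a number $t_0>0$, both small in terms of $\epsilon$. Call a noncritical point *trapped at time $n$* if the trajectory started there at time $n$ stays in $\mathcal U$, satisfies $\theta_ih_i\le t_0$, and has $g_i\to0$.

**One trapped trajectory.** With $t=\theta h$ we have $G^+=G-t(\mathbf H+O(\epsilon^3))G$. Let $q_1(G)=\|G_-\|^2-\epsilon^2\|G_+\|^2$. If $q_1(G)>0$, then
$$q_1(G^+)-q_1(G)\ge t\big(2\rho\|G_-\|^2-O(\epsilon^3+t_0)\,g^2\big)\ge0 .$$
This would persist and contradict $g_i\to0$. So $\|G_-\|\le\epsilon g$ along the trajectory. Also $g^+\ge(1-Ct)g$, so $g_i\to0$ forces $\sum_i\theta_ih_i=\infty$.

**Two trapped trajectories.** Let $G,G'$ be their gradients at the same time, and let $m=\max\{g,g'\}$. For small $p\ne0$, the Jacobian of $\eta\nabla k$ at $p$ is
$$h(\|p\|)\big(I+\xi\,pp^\top/\|p\|^2\big)\qquad\text{with }\xi=\xi(p)\in[0,a].$$
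On the segment from $G$ to $G'$ we have $\|p_-\|\le\epsilon m$. Since $h(g)\asymp g^{a-2}$, replacing $pp^\top$ by $p_+p_+^\top$ changes the Jacobian by $O(\epsilon h(m))$. The average $\tilde h$ of $h(\|p\|)$ over the segment satisfies $\tilde h\asymp h(m)$.

The difference $v$ of the two iterates therefore obeys
$$v^+=v-t\big(\mathbf{MH}+O(\epsilon)\big)v,\qquad t=\theta\tilde h\lesssim t_0,\qquad\sum_it_i=\infty .$$
Here $I\preceq\mathbf M\preceq(1+a)I$, and $\mathbf M$ is the identity on the negative subspace.

Let $\zeta=\rho/(1+a)^2$ and $q_2(v)=\|v_-\|^2-\langle v_+,(\mathbf H+\zeta I)v_+\rangle$. Suppose that $q_2(v)>0$. Then $\zeta\|v_+\|^2\le\|v_-\|^2$, and
$$\langle\mathbf{MH}v_+,(\mathbf H+\zeta I)v_+\rangle\ge\|\mathbf Hv_+\|^2-\zeta(1+a)\|\mathbf Hv_+\|\|v_+\|\ge-\tfrac\rho4\|v_-\|^2 .$$
Consequently,
$$q_2(v^+)-q_2(v)\ge t\big(\tfrac32\rho-O(\epsilon+t_0)\big)\|v_-\|^2\ge t\rho\,q_2(v).$$
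Then $q_2\to\infty$, which is impossible inside $\mathcal U$. So the Borel set of points trapped at time $n$ meets each translate of the negative subspace at most once. It is therefore null.

**Globalization.** Countably many balls $\mathcal U$ cover all strict saddles, and the critical set of $f$ is null.

Each update map is $C^1$, is analytic off the critical set, and has Jacobian $I$ on that set. The critical set contains $0$, so every connected component of its complement has a critical boundary point. The Jacobian determinant thus does not vanish identically on any component, and so is nonzero almost everywhere. Hence preimages of null sets are null.

A trajectory that converges to a strict saddle with $\theta_ih_i\to0$ is eventually critical or trapped. Its initialization therefore lies in a null set. Part 1, the almost sure limit $\theta_ih_i\to0$, and Fubini's theorem complete the proof. □

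### A.9 Proof of Corollary 3.2

Let $X=O_1SO_2^\top$ be a thin singular value decomposition with $S$ invertible, and put $\tilde W_1=W_1O_1S$. Up to an additive constant,
$$f=\tfrac12\|W_L\cdots W_2\tilde W_1-yO_2\|^2 .$$
The first-layer gradients are related by $G_1=\tilde G_1SO_1^\top$, so $\|G\|_X=\|\tilde G\|$.

The update changes $W_1$ by $-\theta hG_1\Sigma^{-1}=-\theta h\tilde G_1S^{-1}O_1^\top$. It therefore changes $\tilde W_1$ by $-\theta h\tilde G_1$ and leaves $W_1(I-O_1O_1^\top)$ fixed. In the new variables it is exactly (3) applied to an objective of the form (2). The change of variables is linear and surjective, and the discarded component is constant, so all three conclusions transfer. □
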